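# Adaptive Learning in Variationally Stable Games: Convergence to Nash Equilibrium without Lipschitz Gradients or Strictness

Claude

*Autonomous unpublished manuscript*

## Abstract

Hsieh, Antonakopoulos and Mertikopoulos showed that optimistic learners with individually adapted learning rates converge to Nash equilibrium in variationally stable games. Their theorem requires Lipschitz gradients, together with either strict stability or regularizers that are subdifferentiable up to the boundary. We remove both requirements by adding one tuning-free step to their methods, which we call a *gate*. On compact action sets, and with merely continuous gradients, gated players *i)* converge to the set of equilibria, even under feedback errors that vanish arbitrarily slowly; and *ii)* converge to a single, explicit equilibrium, for all regularizers, if feedback is exact and the learning rates have a $\sqrt t$ floor. In addition, *iii)* they have $O(\sqrt T)$ regret against any opponents; and *iv)* without the floor, they converge to a single equilibrium with $O(1)$ regret whenever the gradients are Lipschitz. Some modification is necessary: we construct a polynomial, variationally stable game in which adaptive optimistic multiplicative weights stays away from the unique equilibrium.

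## 1. Introduction

A player who knows nothing about the game has to infer her step-size from her own feedback. Different players then learn at different speeds, and it is not clear that their joint behavior should settle. Hsieh, Antonakopoulos and Mertikopoulos [9] proved that it does in variationally stable games, a class that contains the continuous monotone games with an equilibrium. Besides a reciprocity condition on the regularizers, their main theorem has two hypotheses:

- **(L)** The players' gradients are Lipschitz continuous.
- **(S)** The game is *strictly* variationally stable, or every regularizer is subdifferentiable on its whole action set.

Both are central to their proof. Hypothesis (L) makes every learning rate converge to a finite limit, so that all errors are summable. It already fails for the loss $|x|^{3/2}$. Without it, learning rates may diverge at unrelated speeds. Hypothesis (S) is what identifies cluster points as equilibria. It excludes multiplicative weights in non-strict games, a case that [9] settles only for finite two-player zero-sum games.

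This paper asks: *can players with private learning rates reach equilibrium without (L) and (S)?*

**Our contributions and related work.** We prove the following.

1. Hypothesis (S) cannot be dropped for the methods of [9], even in a polynomial game with a unique equilibrium (Theorem 2).
2. Both (L) and (S) can be dropped once a gated step is added (Theorem 6, our main result). No modulus of continuity is assumed or known.
3. The gate preserves the $O(\sqrt T)$ and $O(1)$ regret bounds of [9] (Theorem 4).
4. Under strict stability, the *unmodified* methods converge to the equilibrium set even when the losses are nondifferentiable (Theorem 5).

The results without (L) are for compact action sets. The main tool is a trapping argument that needs no relation between the players' learning rates.

Concerning (S), the closest result is due to Orabona [12]. He proves that optimistic multiplicative weights converges in convex-concave problems with Lipschitz gradients, for a small constant step-size. His argument uses monotonicity and the form of the entropy, and ours uses neither. Cai and Zheng [4] obtain an optimal last-iterate rate in monotone games, given a bound on the Lipschitz constant.

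Concerning (L), variational inequalities with continuous operators can be solved by a centralized line search [16]. Adaptive methods are also available under various relaxations of (L) [1, 5, 13, 15], but they compute one step-size from the joint operator, which no player observes. Dual averaging with a common vanishing step-size handles continuous gradients under strict stability [11]. Convergence under vanishing perturbations is known for strictly monotone games [6], and for bilinear games with summable perturbations [8]. We know of no earlier result with player-specific adaptive rates that covers all variationally stable games with continuous gradients on compact sets.

## 2. Learning in continuous games

Each player $i\in\mathcal N=\{1,\dots,N\}$ has a closed convex action set $\mathcal X^i$ in a finite-dimensional normed space, and a loss $\ell^i$ on $\mathcal X=\prod_i\mathcal X^i$. The joint norm is $\|x\|^2=\sum_i\|x^i\|^2$, and dual norms are written $\|\cdot\|_*$. Throughout, $\ell^i$ is continuous, and convex in $x^i$. We write $\partial_i\ell^i(x)$ for its subdifferential in $x^i$ as a function on $\mathcal X^i$.

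**Assumption 1** (Continuity). Each $\partial_i\ell^i$ has a continuous selection $V^i$ on $\mathcal X$.

Let $V=(V^i)_i$, and let $\mathcal X^\star$ be the closed set of Nash equilibria.

**Definition 1.** A game satisfying Assumption 1 is *variationally stable* if $\mathcal X^\star\ne\emptyset$ and $\langle V(x),x-p\rangle\ge0$ for all $x\in\mathcal X$ and $p\in\mathcal X^\star$.

In round $t=1,2,\dots$, player $i$ plays $x_t^i$ and observes one vector $g_t^i$. Unless stated otherwise, feedback is *exact*, meaning $g_t=V(x_t)$. Her regret relative to a bounded set $\mathcal P^i\subseteq\mathcal X^i$ is
$$\mathrm{Reg}^i_T=\sup_{p\in\mathcal P^i}\sum_{t\le T}\big(\ell^i(x_t)-\ell^i(p,x_t^{-i})\big)\le\sup_{p\in\mathcal P^i}\sum_{t\le T}\langle g^i_t,x^i_t-p\rangle .$$
The social regret is $\sum_i\mathrm{Reg}_T^i$. We drop the index $i$ when discussing a single player.

## 3. Adaptive optimistic methods and their limits

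**The base template.** A *regularizer* $h$ is a continuous, 1-strongly convex function on the player's action set, whose subdifferential has a continuous selection $\nabla h$ on $\operatorname{dom}\partial h$. Its Bregman divergence is $D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$.

The player maintains a base state $X_t$, a dual vector $Y_t$, a leading state $W_t$, and a nondecreasing learning rate (inverse step-size) $\lambda_t>0$. Set $g_0=0$ and
$$e_t=\|g_t-g_{t-1}\|_*,\qquad \Delta_t=\lambda_{t+1}-\lambda_t,\qquad \psi_t(p)=h(p)-h(X_t)-\langle Y_t,p-X_t\rangle .$$
The updates, with minima taken over the action set, are
$$
\begin{aligned}
W_t&=\arg\min_x\{\langle g_{t-1},x\rangle+\lambda_t\chi_t(x)\},\\
X_{t+1}&=\arg\min_x\{\langle g_t,x\rangle+\lambda_t\psi_t(x)+\Delta_t\psi_1(x)\}.
\end{aligned}\tag{Base}
$$
This template covers three methods discussed in [9]. Each player may use any of them.

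- *Optimistic dual averaging* (OptDA): $X_1=\arg\min h$, $\;Y_t=-\lambda_t^{-1}\sum_{s<t}g_s$, and $\chi_t=D(\cdot,X_t)$.
- *Optimistic FTRL* (OptFTRL): the same, but with $\chi_t=\psi_t$. The convergence theorem of [9] does not cover this method.
- *Dual stabilized optimistic mirror descent* (DS-OptMD), which builds on [7]: $X_1\in\operatorname{dom}\partial h$, $\;Y_t=\nabla h(X_t)$, and $\chi_t=\psi_t$.

We call a player *plain* if, as in [9] and following [14], she plays $x_t=W_t$ and sets $\lambda_{t+1}^2=\lambda_t^2+e_t^2$.

**A failure of plain learning.** On $[0,1]$, take $h(x)=x\log x+(1-x)\log(1-x)$ and $X_1=1/2$. All three plain methods then reduce to adaptive optimistic multiplicative weights,
$$x_t=\sigma\Big(-\frac{\sum_{s<t}g_s+g_{t-1}}{\lambda_t}\Big),\qquad \sigma(v)=\frac1{1+e^{-v}}. \tag{OMWU}$$

**Theorem 2.** *There is a variationally stable game with seven players, action sets $[0,1]$, polynomial losses and a unique Nash equilibrium $p$, such that (OMWU) with $\lambda_1=1$ satisfies $\inf_t\|x_t-p\|>0$.*

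The construction is in Appendix D. Two players circle around the equilibrium more and more slowly. Four other players each have an action that is profitable on part of the circle and unprofitable on average. Multiplicative weights responds to the average, so it discards these four actions.

## 4. Gating, adaptation, and reciprocity

### 4.1 The gated step

A player should be able to act on a profitable deviation quickly, whatever her history and learning rate. To do so safely, she needs to know how much her gradient can change when everyone moves a given distance. The players learn this for each distance separately, using the round counter as a schedule.

The *level* of round $t$ is the largest $m$ such that $2^m$ divides $t$. In odd rounds the player plays $x_t=W_t$, and we set $\gamma_t=0$. In a round of level $m\ge1$ she computes
$$
\begin{aligned}
\rho_t&=\max\{-\langle g_{t-1},v\rangle:\ \|v\|\le1,\ W_t+v\in\mathcal X^i\},\\
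\theta_t&=\max\{e_s:\ s<t,\ s\text{ has level }m\},
\end{aligned}
$$
where $\max\emptyset=0$. With $v_t$ a maximizer in the first line, she plays
$$x_t=W_t+\gamma_tv_t,\qquad \gamma_t=\begin{cases}2^{-m}&\text{if }\rho_t\ge\theta_t+2^{-m},\\ 0&\text{otherwise.}\end{cases}\tag{Gate}$$

This is an extrapolation in the spirit of Korpelevich [10]. It is taken only when the predicted gain per unit step exceeds every prediction error previously seen at that level. It needs no extra feedback and stores $O(\log t)$ numbers.

### 4.2 The learning rate

A *gated* player runs (Base) and (Gate) with
$$\lambda_{t+1}^2=\lambda_t^2+e_t^2+\|W_t-X_t\|^2+\kappa. \tag{Rate}$$
She chooses $\lambda_1>0$ and $\kappa\ge0$ freely. The default is $\kappa=0$, while $\kappa>0$ puts a floor of order $\sqrt t$ under $\lambda_t$. Learning rates driven by the movement of the iterates appear in [2].

### 4.3 Reciprocity

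Some of our results use the following condition.

**Assumption 2** (Reciprocity). For every player and every sequence of rounds $t_n$, if $X_{t_n}\to p$, then $\psi_{t_n}(p)\to0$.

It follows from the conditions in [9], namely Fenchel reciprocity for OptDA and OptFTRL, and Bregman reciprocity for DS-OptMD. For example, it holds for the entropy on a simplex, and for Euclidean DS-OptMD on any closed convex set.

### 4.4 Two energy inequalities

For a gated player, let $b_t=2^{-m}(e_t-\theta_t)_+$ in rounds of level $m\ge1$, and $b_t=0$ in odd rounds. For a plain player, let $b_t=\gamma_t=0$. Define the dissipation and the error by
$$d_t=\gamma_t^2+\tfrac{\lambda_1}4\|W_t-X_t\|^2,\qquad r_t=e_t^2/\lambda_t+b_t .$$
Note that $\|x_t-X_t\|^2\le(2+8/\lambda_1)\,d_t$.

**Lemma 3.** *For a plain or gated player, any feedback sequence and any action $p$,*
$$
\begin{aligned}
\lambda_{t+1}\psi_{t+1}(p)\le{}&\lambda_t\psi_t(p)-\langle g_t,x_t-p\rangle-d_t-\tfrac{\lambda_1}4\|X_{t+1}-W_t\|^2\\
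&+\Delta_t\big(\psi_1(p)-\psi_1(X_{t+1})\big)+r_t,
\end{aligned}\tag{1}
$$
$$\langle g_t,x_t-X_t\rangle+d_t\le r_t. \tag{2}$$
*Moreover, $\sum_{t\le T}b_t\le\max_{t\le T}e_t\le\lambda_{T+1}$.*

Inequality (1) extends the template inequality of [9]. Inequality (2) lets us remove a player from the joint energy while keeping her dissipation. The last claim says that, under bounded feedback, the gate has bounded total cost even against an adversary. The proof is in Appendix A.

## 5. Regret bounds

**Theorem 4.** *Suppose that Assumption 1 holds.*

*(a) A gated player with bounded feedback has regret $O(\sqrt T)$ against any opponents.*

*Suppose further that all players are gated with $\kappa^i=0$.*

*(b) If $V$ is Lipschitz, the social regret is $O(1)$. If the game is also variationally stable, each individual regret is $O(1)$.*

*(c) If $\mathcal X$ is compact and the game is variationally stable, each individual regret is at most $o(\sqrt T)$. It is $O(T^{(1-\nu)/(2-\nu)})$ if $V$ is Hölder with exponent $\nu\in(0,1]$.*

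All bounds are upper bounds. The proof is in Appendix B, and parts (a) and (b) follow the argument of [9].

## 6. Convergence of the sequence of play

### 6.1 Strictly stable games with nondifferentiable losses

Our first convergence result needs neither the gate nor Assumption 1.

**Theorem 5.** *Let $\mathcal X$ be compact and let Assumption 2 hold. Suppose that $\langle g,x-p\rangle\ge0$ for all $x\in\mathcal X$, $g\in\prod_i\partial_i\ell^i(x)$ and $p\in\mathcal X^\star$, with strict inequality when $x\notin\mathcal X^\star$. If all players are plain or gated and receive bounded subgradients $g_t^i\in\partial_i\ell^i(x_t)$, then $\operatorname{dist}(x_t,\mathcal X^\star)\to0$.*

In particular, on compact sets and with bounded feedback, the methods of [9] converge to the equilibrium of any strictly monotone game, smooth or not.

*Idea of proof.* The energy $\sum_i\lambda_t^i\psi_t^i(p^i)$ controls only the players with the largest learning rates. Suppose that play escapes from $\mathcal X^\star$ infinitely often, and choose escapes during which as many players as possible are asymptotically motionless. We use (2) to remove these players from the energy. On the final part of each escape, the slowest remaining player is then motionless too, which is a contradiction. Details are in Appendix C.

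### 6.2 Main result: all variationally stable games

**Theorem 6.** *Suppose that Assumption 1 holds, the game is variationally stable, and all players are gated.*

*(a) If $\mathcal X$ is compact and Assumption 2 holds, then $\operatorname{dist}(x_t,\mathcal X^\star)\to0$. This remains true under feedback $g_t=V(x_t)+\zeta_t$, for any errors $\zeta_t\to0$.*

*(b) If $\mathcal X$ is compact and all $\kappa^i>0$, then $x_t$ converges to a Nash equilibrium, without Assumption 2. The limit is the unique minimizer over $\mathcal X^\star$ of*
$$\Psi(x)=\sum_i\sqrt{\kappa^i}\,\psi_1^i(x^i).$$

*(c) Let all $\kappa^i=0$ and let Assumption 2 hold. Suppose that $V$ is Lipschitz on $\mathcal X$, which may be unbounded, or that $\mathcal X$ is compact and $V$ is Lipschitz on a neighborhood of $\mathcal X^\star$. Then $x_t$ converges to a Nash equilibrium, and every player has $O(1)$ regret.*

Part (c) is the conclusion of [9] without (S). Parts (a) and (b) also remove (L), and part (b) removes reciprocity as well. The equilibrium selection in (b) is of the classical Browder–Tikhonov type [3].

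*Idea of proof.* In a round of level $m$, no gated step is longer than $2^{-m}$. Such a round also comes no earlier than time $2^m$, when the base methods already move slowly. The thresholds of level $m$ are therefore uniformly small when $m$ is large. It follows that, away from $\mathcal X^\star$, some gate opens within a bounded number of rounds. This dissipates an amount of energy that does not depend on the learning rates, and so replaces strictness in the proof of Theorem 5. Details are in Appendix C.

*Remark.* Part (a) applies to time-varying games whose gradient fields converge uniformly, at any speed, to that of a variationally stable game. It also applies to any group of gated players whose opponents converge, provided that the limit induces a variationally stable game on the group. This is automatic in monotone games. It is also automatic for a group of one, where it gives convergence to best response as in [9].

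## 7. Concluding remarks

Private learning rates are compatible with equilibrium convergence under continuity and variational stability. Three limitations remain.

- With $\kappa^i=0$, non-Lipschitz gradients and several equilibria, we prove convergence only to the equilibrium set. The floor gives convergence to a point, but its regret guarantee is $O(\sqrt T)$ even in smooth games. We do not know whether one rule can achieve both point convergence in all continuous stable games and constant regret in the smooth ones.
- Our results without Lipschitz continuity assume compact action sets.
- The convergence results are asymptotic and give no rate.

## Appendix A. Proof of Lemma 3

We use the following standard fact [9, Appendix A]. If $x$ minimizes $h-\langle y,\cdot\rangle$ over the action set, then $x\in\operatorname{dom}\partial h$ and, for every action $p$,
$$h(p)-h(x)-\langle y,p-x\rangle\ge D(p,x)\ge\tfrac12\|p-x\|^2 .$$
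In all three methods, this gives $\frac12\|\cdot-X_t\|^2\le\chi_t\le\psi_t$.

**The base step.** Up to a constant, the objective defining $X_{t+1}$ has the form $\lambda_{t+1}(h-\langle y,\cdot\rangle)$, with $y=Y_{t+1}$ for OptDA and OptFTRL. Its value at $p$ thus exceeds its minimum by at least $\lambda_{t+1}\psi_{t+1}(p)$. That is,
$$\langle g_t,X_{t+1}-p\rangle\le\lambda_t\psi_t(p)-\lambda_{t+1}\psi_{t+1}(p)-\lambda_t\psi_t(X_{t+1})+\Delta_t\big(\psi_1(p)-\psi_1(X_{t+1})\big). \tag{3}$$

**The leading step.** The objective defining $W_t$ is $\lambda_t$-strongly convex. Hence, for every action $q$,
$$\langle g_{t-1},W_t-q\rangle\le\lambda_t\big(\psi_t(q)-\tfrac12\|W_t-X_t\|^2-\tfrac12\|q-W_t\|^2\big). \tag{4}$$
Take $q=X_{t+1}$ in (4). Add (3) and Young's inequality
$$\langle g_t-g_{t-1},W_t-X_{t+1}\rangle\le e_t^2/\lambda_t+\tfrac{\lambda_t}4\|X_{t+1}-W_t\|^2 .$$
Since $\lambda_t\ge\lambda_1$, we obtain
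$$
\begin{aligned}
\lambda_{t+1}\psi_{t+1}(p)\le{}&\lambda_t\psi_t(p)-\langle g_t,W_t-p\rangle+\Delta_t\big(\psi_1(p)-\psi_1(X_{t+1})\big)+e_t^2/\lambda_t\\
&-\tfrac{\lambda_1}4\big(\|W_t-X_t\|^2+\|X_{t+1}-W_t\|^2\big).
\end{aligned}\tag{5}
$$
Taking $q=X_t$ in (4) gives $\langle g_{t-1},W_t-X_t\rangle\le-\lambda_t\|W_t-X_t\|^2$. Using Young's inequality again,
$$\|W_t-X_t\|\le\frac{\|g_{t-1}\|_*}{\lambda_t},\qquad \langle g_t,W_t-X_t\rangle\le\frac{e_t^2}{\lambda_t}-\frac{\lambda_1}4\|W_t-X_t\|^2. \tag{6}$$

**The gate.** If $\gamma_t>0$, then
$$\langle g_t,x_t-W_t\rangle\le\gamma_t(e_t-\rho_t)\le\gamma_t(e_t-\theta_t)-\gamma_t^2\le b_t-\gamma_t^2 .$$
The resulting bound also holds when $\gamma_t=0$. Combining it with (5) gives (1), and combining it with (6) gives (2).

Finally, $(e_t-\theta_t)_+$ is the increase of the running maximum of $e_s$ over the rounds at the level of $t$. Within each level, these increases sum to at most $\max_{t\le T}e_t$. The last claim follows from $\sum_{m\ge1}2^{-m}=1$ and $e_t\le\lambda_{t+1}$. ∎

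## Appendix B. Proofs of the regret bounds

Here $C$ denotes constants independent of $T$. Define
$$P_T^i=\sum_{t\le T}\Big(d^i_t+\tfrac{\lambda^i_1}4\|X^i_{t+1}-W^i_t\|^2\Big),\qquad P_T=\sum_iP_T^i,\qquad\Lambda_T=\max_i\lambda^i_{T+1}.$$
Summing (1) over time gives, for each player,
$$\lambda_{T+1}\psi_{T+1}(p)+\sum_{t\le T}\langle g_t,x_t-p\rangle+P^i_T\le\lambda_{T+1}\big(\psi_1(p)+1\big)+\sum_{t\le T}\frac{e_t^2}{\lambda_t}. \tag{7}$$
We have $e_t^2\le2\lambda_{t+1}\Delta_t$. If $\|g_t\|_*\le G$ for all $t$, it follows that
$$\sum_{t\le T}\frac{e_t^2}{\lambda_t}=\sum_{t\le T}\frac{e_t^2}{\lambda_{t+1}}+\sum_{t\le T}e_t^2\Big(\frac1{\lambda_t}-\frac1{\lambda_{t+1}}\Big)\le2\lambda_{T+1}+\frac{4G^2}{\lambda_1}. \tag{8}$$
Each player also satisfies $\|x_t-x_{t-1}\|\le\gamma_t+\|W_t-X_t\|+\|X_t-W_{t-1}\|+\gamma_{t-1}$. For the joint actions, this yields
$$\sum_{t=2}^T\|x_t-x_{t-1}\|^2\le CP_T. \tag{9}$$

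**Proof of Theorem 4(a).** By (6), the increments of $\lambda_t^2$ are bounded, so $\lambda_{T+1}=O(\sqrt T)$. The claim follows from (7) and (8). ∎

**Proof of Theorem 4(b).** We use Lipschitz continuity only through the property
$$e_t^i\le L\|x_t-x_{t-1}\|\quad\text{for all $i$ and all large $t$.} \tag{10}$$
By (9) and (Rate), it gives $\sum_i\sum_{t\le T}(e_t^i)^2\le C(1+P_T)$ and $\Lambda_T\le C\sqrt{1+P_T}$.

For each player, either $\lambda_t$ is bounded, in which case $\sum_te_t^2<\infty$, or $1/\lambda_t\to0$. In both cases, for every $\eta>0$,
$$\sum_{t\le T}e_t^2/\lambda_t\le C_\eta+\eta\sum_{t\le T}e_t^2 .$$
Choose $\eta$ small and sum (7) over the players. Uniformly over $p$ in a bounded set,
$$\sum_i\lambda^i_{T+1}\psi^i_{T+1}(p^i)+\sum_{t\le T}\langle g_t,x_t-p\rangle+\tfrac12P_T\le C\sqrt{1+P_T}. \tag{11}$$
The function $P\mapsto C\sqrt{1+P}-P/2$ is bounded above, so the social regret is $O(1)$.

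In a variationally stable game, take $p\in\mathcal X^\star$. All terms on the left of (11) are then nonnegative, so $P_T$ is bounded. Consequently,
$$\lambda_t^i\text{ and }X_t^i\text{ are bounded},\qquad\sum_t(d_t^i+r_t^i+\Delta_t^i)<\infty. \tag{12}$$
Now (7) bounds each individual regret. ∎

**Proof of Theorem 4(c).** The feedback is bounded. By (7) and (8), each regret is at most $C\Lambda_T$. Summing the same inequalities at $p\in\mathcal X^\star$ gives $P_T\le C\Lambda_T=O(\sqrt T)$.

By uniform continuity, for every $\eta>0$ we have $(e_t^i)^2\le\eta+C_\eta\|x_t-x_{t-1}\|^2$ for $t\ge2$. With (9), this gives $\Lambda_T^2\le\eta T+O(\sqrt T)$. Hence $\Lambda_T=o(\sqrt T)$.

If $V$ is $\nu$-Hölder, then (9) and Hölder's inequality give
$$\Lambda_T^2\le C\big(1+\Lambda_T+T^{1-\nu}\Lambda_T^\nu\big),$$
so $\Lambda_T=O(T^{(1-\nu)/(2-\nu)})$. ∎

## Appendix C. Proofs of the convergence results

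### C.1 Trapping with unrelated learning rates

In this subsection all players are plain or gated, and $\|g_t^i\|_*\le G$. We suppose that $X_t,W_t,x_t$ stay in a compact set $\mathcal C\subseteq\mathcal X$, and we fix a nonempty compact set $K\subseteq\mathcal C$.

For each player,
$$\Delta_t\to0,\qquad r_t\to0. \tag{13}$$
Indeed, $b_t$ is summable by Lemma 3. Both $\Delta_t$ and $e_t^2/\lambda_t$ are at most $(\lambda_{t+1}^2-\lambda_t^2)/\lambda_t$. The numerator is bounded, and it tends to zero unless $\lambda_t\to\infty$.

For $S\subseteq\mathcal N$, define
$$E_t^S(p)=\sum_{i\in S}\lambda_t^i\psi_t^i(p^i),\qquad\mu_t=\min_{p\in K}\langle g_t,x_t-p\rangle,\qquad w_t=(\mu_t)_++\sum_{i\in\mathcal N}d_t^i .$$
Consider the following two conditions.

- **(H1)** $\liminf_t\mu_t\ge0$.
- **(H2)** For every $\eta>0$ there are $M\in\mathbb N$ and $c>0$ such that $\sum_{s=t}^{t+M-1}w_s\ge c$ for all large $t$ with $\operatorname{dist}(X_t,K)\ge\eta$.

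**Lemma 7.** *Under (H1) and (H2), there are nonnegative numbers $\varepsilon_t\to0$ such that, for all $S\subseteq\mathcal N$ and $p\in K$,*
$$E_{t+1}^S(p)\le E_t^S(p)-w_t+G\sum_{j\notin S}\|X_t^j-p^j\|+\varepsilon_t. \tag{14}$$
*Moreover:*

*(i) $\sum_{t\le T}w_t=o(T)$ and $\sum_{t\le T}\operatorname{dist}(X_t,K)=o(T)$;*

*(ii) if $\operatorname{dist}(X_t,K)\to0$, then $x_t-X_t\to0$.*

*Proof.* Sum (1) over $i\in S$. By (13) and the boundedness of the functions $\psi_1^i$ on $\mathcal C$, we have, uniformly in $S$ and $p$,
$$E_{t+1}^S(p)-E_t^S(p)\le-\langle g_t,x_t-p\rangle-\sum_{i\in\mathcal N}d_t^i+\sum_{j\notin S}\big(\langle g_t^j,x_t^j-p^j\rangle+d_t^j\big)+o(1).$$
By (H1), the first two terms total at most $-w_t+o(1)$. By (2), the term indexed by $j$ is at most $G\|X_t^j-p^j\|+r_t^j$. This proves (14).

Summing (14) over time with $S=\mathcal N$ gives $\sum_{t\le T}w_t=o(T)$. By (H2), the number of rounds $t\le T$ with $\operatorname{dist}(X_t,K)\ge\eta$ is at most
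$$O(1)+\frac Mc\sum_{t\le T+M}w_t=o(T).$$
The distances are bounded and $\eta$ is arbitrary, so (i) follows.

For (ii), take $S=\emptyset$ in (14) and let $p$ be a point of $K$ nearest to $X_t$. Then $w_t\to0$, so every $d_t^i\to0$. ∎

Trapping arguments for a single learning rate appear in [9, 11]. The next lemma allows any number of time scales, whose order may change over time.

**Lemma 8.** *Under (H1), (H2) and Assumption 2, $\operatorname{dist}(X_t,K)\to0$.*

*Proof.* Call a sequence of integer intervals $[t_n,T_n]$ an *escape* if
$$t_n\to\infty,\qquad\operatorname{dist}(X_{t_n},K)\to0,\qquad\eta_0:=\inf_n\operatorname{dist}(X_{T_n},K)>0 .$$
Call player $j$ *frozen* along the escape if $\max_{t\in[t_n,T_n]}\|X_t^j-X_{t_n}^j\|\to0$.

Suppose the lemma fails. By Lemma 7(i), $\liminf_t\operatorname{dist}(X_t,K)=0$, so an escape exists. Choose one whose set $F$ of frozen players has maximum cardinality. Not all players can be frozen, so $S=\mathcal N\setminus F$ is nonempty.

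Pass to a subsequence along which $X_{t_n}\to q\in K$ and one fixed player $k\in S$ attains
$$\bar\lambda_n=\max_{i\in S}\lambda^i_{T_n}.$$
Define the compact slice
$$K'=\{p\in K:\ p^j=q^j\text{ for all }j\in F\},$$
which contains $q$. We will construct an escape along which $k$ is frozen as well.

**Step 1: shortening the intervals.** Fix $\delta>0$. There is $\eta\in(0,\min\{\delta,\eta_0\})$ such that, whenever $\operatorname{dist}(X_t,K')\le\eta$, some $p\in K'$ satisfies $\max_i\psi_t^i(p^i)\le\delta$. Otherwise, compactness would give a sequence of violating states converging to a point of $K'$, contrary to Assumption 2.

For large $n$, let $t_n'$ be the last round of $[t_n,T_n]$ with $\operatorname{dist}(X_t,K')\le\eta$. It exists because $X_{t_n}\to q$. Let $p_n\in K'$ be the associated point. Put $L_n=T_n-t_n'$, which is positive because $\eta<\eta_0$.

There is $\eta'>0$ such that $\operatorname{dist}(X_t,K)\ge\eta'$ for all $t\in(t_n',T_n]$ and all large $n$. If not, a sequence of such states, with $n\to\infty$, would converge to a point of $K$. Since the players in $F$ are frozen, this point would lie in $K'$. But these states are all farther than $\eta$ from $K'$.

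**Step 2: bounding their length.** For $j\in F$, we have $\|X_t^j-p_n^j\|=\|X_t^j-q^j\|\to0$ uniformly on $[t_n,T_n]$. Also $E^S_{t_n'}(p_n)\le N\delta\bar\lambda_n$, because learning rates are nondecreasing. Summing (14), we find $\beta_n\to0$ such that
$$E_t^S(p_n)+\sum_{s=t_n'}^{t-1}w_s\le N\delta\bar\lambda_n+\beta_nL_n\qquad\text{for all }t\in[t_n',T_n]. \tag{15}$$
Apply (H2) with $\eta'$. The rounds strictly between $t_n'$ and $T_n$ contain at least $L_n/M-1$ disjoint blocks of length $M$. Taking $t=T_n$ in (15) therefore gives
$$c\,(L_n/M-1)\le N\delta\bar\lambda_n+\beta_nL_n .$$
Since $\bar\lambda_n\ge\lambda_1^k>0$, we conclude that $L_n=O(\bar\lambda_n)$ for this fixed $\delta$.

**Step 3: freezing player $k$.** Step 2 gives $\beta_nL_n=o(\bar\lambda_n)$. By (13), throughout $[t_n',T_n]$,
$$\lambda_t^k\ge\bar\lambda_n-L_n\sup_{s\ge t_n}\Delta_s^k=(1-o(1))\,\bar\lambda_n .$$
For large $n$, (15) then yields $\frac12\|X_t^k-p_n^k\|^2\le\psi_t^k(p_n^k)\le2N\delta$ on this whole interval. Hence
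$$\max_{t\in[t_n',T_n]}\|X_t^k-X^k_{t_n'}\|\le4\sqrt{N\delta}.$$

**Conclusion.** Apply Steps 1–3 with $\delta=1,\frac12,\frac13,\dots$. Each time, select one interval $[t_n',T_n]$, with $n$ sufficiently large and larger than the previous choice. The selected intervals form an escape along which all players in $F\cup\{k\}$ are frozen. This contradicts the choice of $F$. ∎

### C.2 Proof of Theorem 5

Take $\mathcal C=\mathcal X$ and $K=\mathcal X^\star$, which is nonempty because $\mathcal X$ is compact. Then $\mu_t\ge0$, so (H1) holds.

The losses are continuous, so their subdifferentials have closed graphs. Consider the triples $(x,g,p)$ with $\operatorname{dist}(x,K)\ge\eta/2$, $\;g^i\in\partial_i\ell^i(x)$, $\;\|g^i\|_*\le G$ and $p\in K$. They form a compact set, on which $\langle g,x-p\rangle$ has a positive lower bound.

If $\operatorname{dist}(X_t,K)\ge\eta$, then either $\operatorname{dist}(x_t,K)\ge\eta/2$ or $\|x_t-X_t\|\ge\eta/2$. In the first case $\mu_t$ is bounded below by a positive constant, and in the second case $\sum_id_t^i$ is. So (H2) holds with $M=1$. Lemmas 8 and 7(ii) complete the proof. ∎

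### C.3 The gate opens away from equilibrium

**Lemma 9.** *Suppose that Assumption 1 holds, the game is variationally stable, all players are gated, and $g_t-V(x_t)\to0$. Suppose that $X_t,W_t,x_t$ stay in a compact set $\mathcal C\subseteq\mathcal X$ that meets $\mathcal X^\star$. Then $W_t-X_t\to0$ and $X_{t+1}-X_t\to0$, and (H1) and (H2) hold for $K=\mathcal X^\star\cap\mathcal C$.*

*Proof.* The feedback is bounded, and (H1) follows from variational stability.

**The base methods move slowly.** Fix a player. If $\lambda_t\to\infty$, then $W_t-X_t\to0$ by (6). If $\lambda_t$ is bounded, the same follows from (Rate). Now (5) with $p=X_t$, together with (13), gives
$$\tfrac{\lambda_1}2\|X_{t+1}-X_t\|^2\le G\|W_t-X_t\|+\Delta_t\psi_1(X_t)+e_t^2/\lambda_t\to0 .$$
In particular, $W_t-W_{t-1}\to0$.

**High levels have small thresholds.** Let round $s$ have level $m\ge1$. Then $s\ge2^m$, and $x_{s-1}=W_{s-1}$ because $s-1$ is odd. Therefore
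$$\|x_s-x_{s-1}\|\le\sqrt N\,2^{-m}+\sup_{t\ge2^m}\|W_t-W_{t-1}\| .$$
The right side tends to zero as $m\to\infty$. Since $V$ is uniformly continuous on $\mathcal C$ and the feedback errors vanish,
$$\Theta_m:=\sup\{e_s^i:\ i\in\mathcal N,\ s\text{ has level }m\}\to0 .$$
Every threshold used at level $m$ is at most $\Theta_m$.

**Some player has a large gain.** Define
$$R^i(x)=\max\{-\langle V^i(x),v\rangle:\|v\|\le1,\ x^i+v\in\mathcal X^i\}=\sup_{y\in\mathcal X^i}\frac{\langle V^i(x),x^i-y\rangle}{\max\{1,\|x^i-y\|\}} .$$
As a supremum of continuous functions, $R^i$ is lower semicontinuous. By the subgradient inequality, $\max_iR^i(x)>0$ when $x\notin\mathcal X^\star$. Given $\eta>0$, there is therefore $\rho>0$ such that $\max_iR^i\ge\rho$ on the compact set $\{x\in\mathcal C:\operatorname{dist}(x,K)\ge\eta/2\}$.

Fix $m\ge1$ with $\Theta_m+2^{-m}\le\rho/2$, and put $M=2^{m+1}$. Let $t$ be large, with $\operatorname{dist}(X_t,K)\ge\eta$. The interval $[t,t+M-1]$ contains a round $s$ of level $m$. By slow motion, $\operatorname{dist}(W_s,K)\ge\eta/2$, so $R^i(W_s)\ge\rho$ for some player $i$.

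Moreover, $g_{s-1}=V(W_{s-1})+o(1)=V(W_s)+o(1)$. For large $t$, it follows that
$$\rho_s^i\ge R^i(W_s)-\|g^i_{s-1}-V^i(W_s)\|_*\ge\rho/2\ge\theta_s^i+2^{-m}.$$
The gate of player $i$ opens, and so $w_s\ge4^{-m}$. This proves (H2). ∎

### C.4 Proof of Theorem 6

**Part (a).** Apply Lemma 9 with $\mathcal C=\mathcal X$, followed by Lemmas 8 and 7(ii).

**Part (b).** We use Lemmas 7 and 9 with $\mathcal C=\mathcal X$. Neither requires reciprocity.

Call a bounded sequence $\alpha_t$ *negligible* if $\sum_{t\le T}|\alpha_t|=o(T)$. Summation by parts then gives $\sum_{t\le T}|\alpha_t|/\sqrt t=o(\sqrt T)$.

By Lemma 7(i), the sequences $d_t^i$ and $\operatorname{dist}(X_t,\mathcal X^\star)$ are negligible. Since $X_{t+1}-X_t\to0$, so is $\|x_t-x_{t-1}\|$. By uniform continuity of $V$, so is $(e_t^i)^2$. Now (Rate) shows that $(\lambda_{t+1}^i)^2-(\lambda_t^i)^2-\kappa^i$ is negligible. Hence $\lambda_t^i\sim\sqrt{\kappa^it}$, and the sequences
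$$2\sqrt t\,\Delta_t^i-\sqrt{\kappa^i}\qquad\text{and}\qquad\sqrt t\,(e_t^i)^2/\lambda_t^i$$
are negligible.

Let $p$ be any minimizer of $\Psi$ over $\mathcal X^\star$. By uniform continuity of $\Psi$, the sequence $(\Psi(p)-\Psi(X_{t+1}))_+$ is negligible. Sum (1) over the players and use variational stability. For some negligible $\alpha_t$, this gives
$$E^{\mathcal N}_{t+1}(p)-E^{\mathcal N}_t(p)\le\frac{(\Psi(p)-\Psi(X_{t+1}))_++\alpha_t}{2\sqrt t}+\sum_ib_t^i .$$
The terms $b_t^i$ are summable, so $E_T^{\mathcal N}(p)=o(\sqrt T)$. Since every $\lambda_T^i$ is of order $\sqrt T$, we get $X_T\to p$. Lemma 7(ii) gives $x_T\to p$. The argument applies to every minimizer, so the minimizer is unique.

**Part (c).** Property (10) holds in both cases; in the second it follows from part (a). The proof of Theorem 4(b) therefore gives bounded regret and (12).

By (12), the sequences $X_t,W_t,x_t$ are bounded and $x_t-X_t\to0$. Lemmas 9 and 8 then show that $X_t$ has a cluster point $p\in\mathcal X^\star$. By (1) and variational stability,
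$$E^{\mathcal N}_{t+1}(p)\le E^{\mathcal N}_t(p)+\sum_i\big(\Delta_t^i\psi_1^i(p^i)+r_t^i\big).$$
The last term is summable in $t$, so $E_t^{\mathcal N}(p)$ converges. The learning rates are bounded, so Assumption 2 makes this energy tend to zero along a subsequence. Its limit is therefore zero. Thus $X_t\to p$ and $x_t\to p$. ∎

## Appendix D. Proof of Theorem 2

### D.1 The game

We name the seven players after their actions $u_1,u_2,z,a_1^+,a_1^-,a_2^+,a_2^-\in[0,1]$, and call the last four *guards*. Sums $\sum_a$ run over the guards. Put $\xi_k=u_k-\frac14$. For a small $\varepsilon\in(0,\frac12]$, define
$$
\begin{aligned}
V^{u_1}&=\varepsilon^2(-z\xi_2+a_1^+-a_1^-),&\qquad V^{z}&=\varepsilon^3z,\\
V^{u_2}&=\varepsilon^2(z\xi_1+a_2^+-a_2^-),& V^{a_k^\pm}&=a_k^\pm+\varepsilon^2\big(\mp\xi_k+\tfrac12\|\xi\|^2\big).
\end{aligned}
$$
Each component is nondecreasing in its owner's action. Integrating it in that action gives an individually convex polynomial loss.

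Let $p$ be the profile where $\xi$, $z$ and all guards are zero. Then $V(p)=0$, so $p$ is an equilibrium. Direct expansion gives
$$\langle V(x),x-p\rangle=\varepsilon^3z^2+\sum_aa^2+\tfrac12\varepsilon^2\|\xi\|^2\sum_aa\ge0. \tag{16}$$

At any equilibrium $x$, the left side of (16) is nonpositive, so $z$ and all guards vanish. Optimality for the guards then requires $|\xi_k|\le\frac12\|\xi\|^2\le\|\xi\|_\infty^2$ for $k=1,2$. Since $\|\xi\|_\infty\le\frac34$, this forces $\xi=0$. So $p$ is the unique equilibrium, and the game is variationally stable.

### D.2 Bounds uniform in $\varepsilon$

Below, $C$, $\Lambda$, $c_0$ and $c_1$ are positive constants independent of $\varepsilon$ and $t$. The value of $C$ may change between occurrences.

The field $V$ is bounded and Lipschitz uniformly in $\varepsilon$. By (7)–(9) and (16), we have $P_T\le C\Lambda_T$ and $\Lambda_T^2\le C(1+P_T)$. Thus $P_T\le C$ and $1\le\lambda_t^i\le\Lambda$. Using (7) and (16) once more,
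$$\lambda_t^i\psi_t^i(p^i)\le C,\qquad\varepsilon^3\sum_tz_t^2+\sum_t\sum_aa_t^2\le C .$$
Both the size and the Lipschitz constant of $V^{u_k}$ are at most $C\varepsilon^2$. With (9) and the last display, this gives
$$\lambda_t^{u_k}\le1+C\varepsilon^4,\qquad\sum_t(g_t^{u_k})^2\le C\varepsilon. \tag{17}$$

For a player $u_k$, let $y_t=-\sum_{s<t}g_s$. Then $X_t=\sigma(y_t/\lambda_t)$ and $\psi_t(\frac14)=f(y_t/\lambda_t)$, where
$$f(v)=h(\tfrac14)+\log(1+e^v)-v/4\ \ge\ |v|/4-\log2 .$$
The bound on $\lambda_t\psi_t(\frac14)$ therefore implies
$$|y_t^{u_k}|\le C. \tag{18}$$

For player $z$, write $1/z_t=1+e^{\omega_t}$, where $\omega_t=\varepsilon^3(\sum_{s<t}z_s+z_{t-1})/\lambda_t\ge0$ and $z_0=0$. Then $\omega_{t+1}\le\omega_t+2\varepsilon^3z_t$, so
$$\frac1{z_{t+1}}-\frac1{z_t}\le e^{\omega_t}\big(e^{2\varepsilon^3z_t}-1\big)\le4\varepsilon^3z_te^{\omega_t}\le4\varepsilon^3 .$$
Since $1/z_t\ge2=1/z_1$, the total decrease of $1/z_s$ up to any time is at most its total increase. Hence
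$$\frac1{z_t}+\sum_{s<t}\Big|\frac1{z_{s+1}}-\frac1{z_s}\Big|\le2+12\varepsilon^3t. \tag{19}$$

### D.3 The guards stay small

Let $A_t=\sum_{s\le t}\sum_aa_s$. We prove by induction that $A_t\le\varepsilon^{-3/2}$ for all $t$, provided that $\varepsilon$ is below an absolute constant. The claim holds for $A_1=2$. Suppose that $A_T\le\varepsilon^{-3/2}$.

**Step 1: $\|\xi_t\|\ge c_0$ for $t\le T$.** Let $H_t=\sum_k\lambda_t^{u_k}\psi_t^{u_k}(\frac14)$, so that $H_1=2f(0)>0$.

The function $\lambda f(y/\lambda)$ is convex in $y$, with derivative $\sigma(y/\lambda)-\frac14$. Its derivative in $\lambda$ is $h(\frac14)-h(\sigma(y/\lambda))$, which lies in $[-1,1]$. Also, $|x_t^{u_k}-X_t^{u_k}|\le|g_{t-1}^{u_k}|$. Consequently,
$$H_{t+1}-H_t\ge-\sum_k\Big(g_t^{u_k}\xi_{k,t}+|g_t^{u_k}g_{t-1}^{u_k}|+\Delta_t^{u_k}\Big).$$
In $\sum_kg_t^{u_k}\xi_{k,t}$, the terms containing $z_t$ cancel, and what remains is at most $\varepsilon^2\sum_aa_t$. By (17), for $t\le T$ and small $\varepsilon$,
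$$H_t\ge2f(0)-\varepsilon^2A_T-C\varepsilon\ge f(0).$$
For small $\varepsilon$ we also have $\lambda_t^{u_k}\le2$, so some $k$ satisfies $D(\frac14,X_t^{u_k})\ge f(0)/4$. Since $D(\frac14,\cdot)$ is continuous and vanishes at $\frac14$, this gives $|X_t^{u_k}-\frac14|\ge2c_0$ for an absolute constant $c_0$. Finally, $|x_t^{u_k}-X_t^{u_k}|\le C\varepsilon^2$, and so $\|\xi_t\|\ge c_0$ for small $\varepsilon$.

**Step 2: the time average of $\xi$ is small.** By the formulas for $V^{u_1}$ and $V^{u_2}$, the bound (18), and $\varepsilon^2A_T\le1$,
$$\Big|\sum_{s\le t}\varepsilon^2z_s\xi_{k,s}\Big|\le C\qquad(t\le T,\ k=1,2).$$
Summation by parts with the weights $1/z_s$, together with (19), gives
$$\Big|\sum_{s\le t}\varepsilon^2\xi_{k,s}\Big|\le C(1+\varepsilon^3t).$$

**Step 3: closing the induction.** Fix a guard $a$, and let $B_t=\sum_{s\le t}a_s$. We have $g_t^a\ge-1$. By Steps 1 and 2, for $t\le T$ and small $\varepsilon$,
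$$\sum_{s\le t}g_s^a+g_t^a\ge B_t+\tfrac12c_0^2\varepsilon^2t-C(1+\varepsilon^3t)\ge B_t+c_1\varepsilon^2t-C .$$
Since $\sigma(v)\le e^v$ and $1\le\lambda^a_{t+1}\le\Lambda$, the update (OMWU) gives
$$a_{t+1}\le C\exp\big(-(B_t+c_1\varepsilon^2t)/\Lambda\big).$$
The function $(2B+1)e^{-B/\Lambda}$ is bounded for $B\ge0$. Hence
$$B_{t+1}^2-B_t^2\le(2B_t+1)\,a_{t+1}\le Ce^{-c_1\varepsilon^2t/\Lambda}.$$
Summing over $t\le T$ gives $B_{T+1}\le C/\varepsilon$. Therefore $A_{T+1}\le C/\varepsilon\le\varepsilon^{-3/2}$ for small $\varepsilon$.

None of the restrictions on $\varepsilon$ depends on $T$, so the induction is complete. Step 1 now applies in every round, and $\|x_t-p\|\ge\|\xi_t\|\ge c_0$ for all $t$. ∎
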